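\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\W}{\mathsf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Optimal Trade-off Between Passes and Samples\\ in Variance-Reduced PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods for PCA keep a few vectors in memory and alternate full passes over the data with randomly sampled data vectors. We prove a lower bound for all algorithms that access the data in these two ways, with no assumption on how they compute. In dimension $d$ and with relative eigen-gap $\gamma$, an algorithm that has $Kd$ bits of memory and makes $P$ passes needs $\Omega\big(d/(\gamma^2P^3\ln^4(2P))\big)$ samples. The bound holds when $K\ge\ln(d/\gamma)$ and $KP^9\le c\min\{d,\gamma^{-1/5}\}$, a range that extends from nearly linear to nearly quadratic memory. Heavy ball iteration with a variance-reduced inner loop attains it up to logarithmic factors. It follows that the $n^{3/4}d^{1/4}/\sqrt{\gamma}$ data accesses of accelerated shift-and-invert are optimal in this model, and that no algorithm in the model brings the quadratic gap dependence of VR-PCA down to the linear dependence known for convex problems.
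\end{abstract}

\section{Introduction}
Let $a_1,\ldots,a_n\in\mathbb{R}^d$ be data vectors with covariance matrix $C=\frac1n\sum_l a_la_l^T$. Principal component analysis (PCA) asks for a solution of
\begin{equation}\label{prob:pca}
\textrm{maximize}\quad w^TCw\qquad\textrm{subject to}\quad\|w\|=1,
\end{equation}
that is, for the leading eigenvector $u_1$ of $C$. We write $\lambda_1>\lambda_2\ge\cdots$ for the eigenvalues and $\Delta=\lambda_1-\lambda_2$ for the eigen-gap. The class $\mathcal{D}(n,d,r,\gamma)$ consists of the datasets with $\|a_l\|^2\le r\lambda_1$ for all $l$ and $\Delta\ge\gamma\lambda_1$. Nearly isotropic data with comparable norms have $r$ of order $d$.

One way to solve \eqref{prob:pca} uses only full passes over the data. Power iteration makes $\tilde O(1/\gamma)$ passes, and a heavy ball term lowers this to $\tilde O(1/\sqrt\gamma)$ \cite{xu}. Here $\tilde O$ hides logarithmic factors. Another way uses only random samples, of which Oja's algorithm needs $\tilde O(r/\gamma^2)$ for constant accuracy \cite{jain}.

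Variance reduction combines the two. For data of bounded norm and a good starting point, VR-PCA \cite{shamir} reads $\tilde O(n+1/\Delta^2)$ data vectors. Shamir asked whether $1/\Delta^2$ can be replaced by $1/\Delta$, as in convex optimization. Xu et al.\ \cite{xu} added momentum for large mini-batches, and Kim and Klabjan \cite{kim} introduced a step size so that momentum can be used with mini-batches of any size. Through shift-and-invert, Garber et al.\ \cite{garber} obtained the bounds $\tilde O(n+r/\gamma^2)$ and $\tilde O(n+n^{3/4}r^{1/4}/\sqrt\gamma)$. All of these methods store $O(d)$ numbers. They raise the question of how much passes, samples and momentum can achieve together.

Known lower bounds, listed in Table~\ref{table:summary}, do not answer it. Those for matrix-vector products \cite{simchowitz} and linear measurements \cite{kacham} do not let the algorithm see a data vector. Statistical bounds \cite{garber,gu} do not allow a pass that computes an exact gradient. Memory bounds for PCA concern a single pass \cite{price,kacham2}, and memory--sample trade-offs such as \cite{raz,sharan,memory} concern streams of independent samples. The $n^{3/4}$ bound for sums of non-convex functions \cite{zhou} assumes linear-span algorithms and general components. The underlying difficulty is that a component of PCA is a single vector. One pass shows the algorithm the entire input, so a bound beyond $n$ accesses must account for what the algorithm forgets.

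\begin{table}[t]
\caption{Lower bounds for PCA, with the access given to the algorithm and the restriction placed on it.}
\label{table:summary}
\begin{center}\small
\begin{tabular}{llll}
\toprule
Access & Restriction & Lower bound & Reference\\
\midrule
Products $Cw$ & none & $\Omega(\gamma^{-1/2}\log d)$ products & \cite{simchowitz}\\
Linear measurements & $d^{2-\Omega(1)}$ per round & $\Omega(\log d/\log\log d)$ rounds & \cite{kacham}\\
Samples & none & $\Omega(d/\gamma^2)$ samples & \cite{garber}\\
One pass & none & $\Omega(d^2)$ bits at constant gap & \cite{price}\\
$P$ passes and samples & $Kd$ bits of memory & $\tilde\Omega(d/(\gamma^2P^3))$ samples & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

In this paper, we prove such a bound. Our hard instances are block versions of the tridiagonal example of convex optimization \cite{nesterov}, and finding $u_1$ amounts to following chains of random rotations. For passes alone this resembles two-party pointer chasing \cite{nisan}. Samples break the usual argument in two ways. They interleave the data of the two parties, so that the inputs are no longer conditionally independent given the stored states. They also permit many adaptive updates between two passes. Most of the analysis addresses these two points.

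The contributions are as follows.
\begin{enumerate}
\item We show that the optimal number $N$ of samples for a small-memory algorithm with $P$ passes obeys
\[
P^3N=\tilde\Theta(d/\gamma^2)
\]
on data with $r=\Theta(d)$, when $P$ lies between a polylogarithmic quantity and a small power of $\min\{d,1/\gamma\}$. The new part is the lower bound, which allows arbitrary update rules and arbitrary adaptive schedules of passes and mini-batches.
\item We deduce that the exponents in $n^{3/4}r^{1/4}/\sqrt\gamma$ cannot be improved by such algorithms. In particular, the answer to Shamir's question is negative for all of them, even with $d^{2-\kappa}$ bits of memory for any fixed $\kappa>0$.
\item We give a method for analyzing passes and samples together. It replaces the sample stream, one chain at a time, by a statistically close stream that restores conditional independence, and then bounds progress along the chain in Wasserstein distance.
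\end{enumerate}

Section~\ref{sec:algorithm} defines the class of algorithms and describes a member that attains the bound. Section~\ref{sec:analysis} develops the lower bound, and Section~\ref{sec:practical} discusses its scope. The proofs are in the supplementary material.

\section{Algorithms}\label{sec:algorithm}
\begin{definition}\label{def:model}
A \emph{$(K,P,N)$-algorithm} keeps a state of $Kd$ bits. It may also consult a read-only random string of unlimited length and the numbers of passes and samples used so far. On this basis it repeatedly chooses one of three actions.
\begin{itemize}
\item \emph{Pass.} It is shown $a_1,\ldots,a_n$ in this order and updates its state after each vector.
\item \emph{Sample.} It is shown the vector $a_l$, but not the index $l$, for a fresh uniformly random $l$, and updates its state.
\item \emph{Stop.} It outputs a unit vector $w$.
\end{itemize}
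The update and output rules are arbitrary measurable functions and may depend on the position within a pass. Every run uses at most $P$ passes and $N$ samples.
\end{definition}

An exact gradient costs one pass, and a mini-batch $S$ costs $|S|$ samples. Thus finite-precision implementations of power iteration, Oja's algorithm and the methods of \cite{shamir,xu,kim} belong to this class, as does shift-and-invert with uniform sampling.

To identify the right target for a lower bound, we record what known techniques achieve. Algorithm~\ref{alg:upper} applies heavy ball iteration to a shifted inverse of $C$ and evaluates the inverse by variance-reduced steps. It is a form of the accelerated scheme of \cite{garber,frostig,lin} in which the shift is left free. It takes an estimate $\hat\lambda\in[(1-\gamma/4)\lambda_1,\lambda_1]$, and we scale the data so that $\hat\lambda=1$. Our lower bound holds even when such an estimate is supplied.

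\begin{algorithm}[h]
\caption{Heavy ball iteration with a variance-reduced inverse}\label{alg:upper}
\begin{algorithmic}
\STATE \textbf{Parameters:} shift $\sigma\in[\gamma,1]$, mini-batch size $|S|\le r/\sigma$, loop lengths $s_{\max},e_{\max}$
\STATE $\mu\leftarrow1+2\sigma$, \ $\eta\leftarrow|S|\sigma/(64r)$, \ $w_{-1}\leftarrow0$, \ $w_0\leftarrow$ a uniformly random unit vector
\FOR{$s=0,\ldots,s_{\max}-1$}
\STATE $x\leftarrow0$
\FOR{$e=1,\ldots,e_{\max}$}
\STATE $\tilde x\leftarrow x$, \ $\tilde g\leftarrow C\tilde x$
\FOR{$t=1,\ldots,\lceil2/(\eta\sigma)\rceil$}
\STATE Draw a mini-batch $S$ with replacement and set $g\leftarrow\tilde g+\frac1{|S|}\sum_{l\in S}a_la_l^T(x-\tilde x)$
\STATE $x\leftarrow x-\eta(\mu x-g-w_s)$
\ENDFOR
\ENDFOR
\STATE $w_{s+1}\leftarrow(4\sigma+\gamma)x-w_{s-1}$
\ENDFOR
\STATE \textbf{return} $w=w_{s_{\max}}/\|w_{s_{\max}}\|$
\end{algorithmic}
\end{algorithm}

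\begin{proposition}\label{prop:upper}
Let $0<\zeta<1$ and $\Lambda=\ln(2d/(\gamma\zeta))$. With suitable $s_{\max}=O(\Lambda\sqrt{\sigma/\gamma})$ and $e_{\max}=O(\Lambda)$, Algorithm~\ref{alg:upper} returns $w$ with $(w^Tu_1)^2\ge1-\zeta$ with probability at least $0.9$ on every dataset in $\mathcal{D}(n,d,r,\gamma)$. It makes $O(\Lambda^2\sqrt{\sigma/\gamma})$ passes and draws $O(r/\sigma^2)$ samples per pass.
\end{proposition}

For any $P$ between a constant multiple of $\Lambda^2$ and $\gamma^{-1/2}$, taking $\sigma$ of order $\gamma P^2/\Lambda^4$ gives at most $P$ passes and
\begin{equation}\label{eq:upper}
N=O\Big(\frac{r\Lambda^8}{\gamma^2P^3}\Big)
\end{equation}
samples.

\section{Lower Bound Analysis}\label{sec:analysis}
We begin with notation. Let $0<\gamma<1$, and let $K$ and $P$ be positive integers with
\begin{equation}\label{eq:range}
K\ge\ln(d/\gamma),\qquad KP^9\le c\min\{d,\gamma^{-1/5}\},\qquad n\ge d\gamma^{-8/5}.
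\end{equation}
We first fix a large absolute integer $c_0$ and then a small absolute constant $c>0$. Define
\begin{align*}
&R=2P, &&\ell=\lceil\log_2(400R)\rceil, &&J=1+R(2\ell+1), &&L=100J,\\
&m=c_0KL^7, &&k=\lfloor d/(m(L+1))\rfloor, &&D=kLm^2, &&n_0=\lfloor n/(3D)\rfloor,\\
&\theta=\gamma L^2, &&\beta=\sqrt{2\pi}\,m\theta, &&\alpha=4\sqrt K\beta, &&\epsilon=1/(100L^2).
\end{align*}
The instance will consist of $k$ chains, each made of $L$ rotations of $\mathbb{R}^m$. Since $L=O(P\ln(2P))$, condition \eqref{eq:range} gives
\begin{equation}\label{eq:consequences}
m(L+1)\le d,\qquad\gamma\le m^{-5},\qquad\beta\le\alpha\le m^{-3},\qquad d/k\le4mL,\qquad dm/4\le D\le dm.
\end{equation}
Mutual information $I$ is measured in nats, and $\|x\|_{L^2}=(E\|x\|^2)^{1/2}$.

For $1\le i\le k$ and $1\le j\le L$, let $U_{i,j}$ be independent Haar matrices in $SO(m)$. We write $U$ for all of them and $U_i$ for those of chain $i$, and we set
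\[
v_{i,0}=e_1,\qquad v_{i,j}=U_{i,j}v_{i,j-1}.
\]
Let $\psi(x)=E[\operatorname{sign}(x+g)]$ for a standard normal $g$. Call $x$ \emph{admissible} if $\psi(\beta x)$ is the average of some $n_0$ signs. We obtain $\tilde U\in\mathbb{R}^D$ by rounding each entry of $U$ to the nearest multiple of $m^{-3}$ and then to the nearest admissible value.

Label $km(L+1)$ coordinates of $\mathbb{R}^d$ by $(i,j,p)$, where $1\le i\le k$, $0\le j\le L$ and $1\le p\le m$. The other coordinates are unused. For each of the $D$ \emph{positions} $(i,j,p,q)$ with $j\ge1$, the dataset contains $n_0$ vectors
\begin{equation}\label{eq:data}
e_{i,j,p}\pm e_{i,j-1,q},\qquad\textrm{whose signs have average }\psi\big(\beta\,\tilde U_{i,j}[p,q]\big).
\end{equation}
Those with odd $j$ are stored first, and those with even $j$ next. The remaining vectors do not depend on $U$. They are $mn_0$ copies of each $e_{i,0,p}$ and each $e_{i,L,p}$, then $n_0$ copies of $\sqrt{2m\theta}\,\bar v$ with $\bar v=k^{-1/2}\sum_ie_{i,0,1}$, and finally enough zero vectors to reach $n$.

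\begin{lemma}\label{lem:instance}
For every $U$, the dataset belongs to $\mathcal{D}(n,d,6d,\gamma)$, with $\|a_l\|^2\le2$ and $\lambda_1\ge1/(3d)$. The entries of $\tilde U-U$ are at most $2m^{-3}$ in absolute value, and $\lambda_1$ is within relative error $\gamma/100$ of a number that does not depend on $U$. For a suitable sign of $u_1$ we have $\|u_1-u^*\|\le0.01$, where block $(i,j)$ of $u^*$ is $\omega_jv_{i,j}/\sqrt k$ and the fixed weights satisfy $\sum_j\omega_j^2=1$ and $\omega_j^2\le2/L$.
\end{lemma}

An algorithm must therefore learn $v_{i,j}$ far along many chains. To study how quickly it can do so, we put it on a fixed schedule and replace the random signs by Gaussian observations. Set
\[
h=\lfloor m/(16000\alpha^2)\rfloor,\qquad T=Rh,\qquad Z_t=\alpha\tilde U+G_t\quad(1\le t\le T),
\]
where $G_t$, and $G_t'$ below, are independent standard Gaussian vectors in $\mathbb{R}^D$.

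A \emph{Gaussian protocol} has at most $e^{2Kd}$ states and runs for $R$ rounds. A round consists of $h$ \emph{windows} followed by two \emph{half-passes}. In window $t$, the new state is a randomized function of the old state and $Z_t+G_t'$. In the first half-pass, the new state is a function of the old state and all $\tilde U_{i,j}$ with odd $j$. The second half-pass does the same for even $j$. The output is a function of the last state, and the \emph{transcript} $\Pi$ is the sequence of all states.

\begin{lemma}\label{lem:protocol}
Let $N\le cd/(\gamma^2P^3\ln^4(2P))$. For every deterministic $(K,P,N)$-algorithm there is a Gaussian protocol whose output, for each $U$, is within total variation distance $0.001$ of the output of the algorithm.
\end{lemma}

Think of the odd and the even matrices as belonging to two players. A half-pass is a message from one player, but a window depends on both. We remove this dependence for one chain at a time.

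For $b\in\{0,1\}$, let $U_i^b$ be $U_i$ with the matrices of index $j\not\equiv b\pmod2$ replaced by zero. Let $\mathbf{b}=(b_1,\ldots,b_T)$ be independent of $U$ and the noise, and uniform among the binary strings in which each value occurs at least $T/4$ times. The \emph{decoupled experiment for chain $i$} runs the same protocol, except that the part of $Z_t$ belonging to chain $i$ is replaced by
\begin{equation}\label{eq:decoupled}
Z_{t,i}=2\alpha U_i^{b_t}+G_{t,i}.
\end{equation}
We write $E^*$ and $I^*$ for expectation and information in this experiment. We also define the side information
\[
\mathcal{R}_i=\big((Z_{t,i'})_{t\le T,\ i'\ne i},\ (\tilde U_{i'})_{i'<i}\big).
\]

\begin{lemma}\label{lem:information}
Fix a Gaussian protocol. For every $i$, the laws of $(U,Z,\Pi)$ in the original and the decoupled experiment are within total variation distance $1/m$. For at least $0.99k$ indices $i$,
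\begin{equation}\label{eq:information}
I^*(U_i^b;\Pi\mid\mathcal{R}_i,\mathbf{b})\le\epsilon^2m^2/12\qquad(b=0,1).
\end{equation}
\end{lemma}

The first claim holds because the signal that one chain contributes to one window is weak. Showing a random half of it at twice the amplitude changes the law only at second order. The error would be too large if all chains were decoupled at once. The second claim says that the transcript holds only a small fraction of the information in a typical chain.

We now fix a chain that satisfies \eqref{eq:information}, work in its decoupled experiment, and drop the index $i$. Let $V_j$ be the collection of its matrices whose index has the parity of $j$. Let $\F_s$ consist of $\mathcal{R}_i$, $\mathbf{b}$ and the transcript of the first $s$ rounds. For a random unit vector $x\in\mathbb{R}^m$ and a random variable $\mathcal{G}$, define
\[
\W(x\mid\mathcal{G})=\Big(E\,W_2^2\big(\mathrm{Law}(x\mid\mathcal{G}),\upsilon\big)\Big)^{1/2},
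\]
where $\upsilon$ is the uniform law on the sphere and $W_2$ is the Euclidean Wasserstein distance. Progress is measured by
\[
\delta_j(\F)=\W(v_j\mid\F,V_{j+1}).
\]
This is small when $v_j$ looks uniform to the player who holds the next matrix. The following lemma controls a single round.

\begin{lemma}\label{lem:round}
We have $\delta_1(\F_0)=0$. Whenever the indices are in range,
\begin{align}
\delta_{j+1}(\F_s)&\le\delta_j(\F_s)+\epsilon,\label{eq:static}\\
\delta_{j+2\ell+1}(\F_{s+1})&\le\delta_j(\F_s)+6\ell^2\epsilon+2^{2-\ell}.\label{eq:round}
\end{align}
\end{lemma}

A round contains one pass and about $d/\theta^2$ samples, and it advances only $O(\ln(2P))$ steps along the chain. The coefficient of $\delta_j$ in both inequalities is exactly one. Errors therefore add over the rounds and do not compound, which allows polynomially many passes. Iterating the lemma gives the main result.

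\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. If \eqref{eq:range} holds, there is a distribution on $\mathcal{D}(n,d,6d,\gamma)$ under which every $(K,P,N)$-algorithm with
\[
N\le\frac{c\,d}{\gamma^2P^3\ln^4(2P)}
\]
outputs a vector $w$ with $E[(w^Tu_1)^2]\le1/8$.
\end{theorem}

Theorem~\ref{thm:main} matches \eqref{eq:upper} up to logarithmic factors. It also bounds the total number of data accesses, where a pass counts as $n$ accesses and a sample as one. We say that an algorithm \emph{succeeds} on a dataset if $(w^Tu_1)^2\ge1/2$ with probability at least $1/2$.

\begin{corollary}\label{cor:cost}
There is an absolute constant $c'>0$ such that the following holds in the access model of Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] Let $Q=(d/n)^{1/4}\gamma^{-1/2}\ge2$, $K\ge\ln(d/\gamma)$ and $KQ^9\le c'\min\{d,\gamma^{-1/5}\}$. An algorithm with $Kd$ bits that succeeds on all of $\mathcal{D}(n,d,6d,\gamma)$ makes, in the worst case, at least
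\[
\frac{c'\,n^{3/4}d^{1/4}}{\sqrt\gamma\,\ln(2Q)}
\]
data accesses.
\item[(b)] For any fixed $0<\kappa<1$, no algorithm with $d^{2-\kappa}$ bits succeeds on all datasets with $\|a_l\|^2\le2$ using $\tilde O(n+\Delta^{-2+\kappa})$ data accesses.
\end{enumerate}
\end{corollary}

\section{Practical Considerations}\label{sec:practical}
The lower bound applies to every mini-batch size, step size, momentum rule and control variate. Within its range, a better choice of these can improve on Algorithm~\ref{alg:upper} only by logarithmic factors in the worst case. The hard datasets have $O(n)$ nonzero entries in total, so the number of accesses in Corollary~\ref{cor:cost} can be polynomially larger than the size of the input.

Proposition~\ref{prop:upper} is stated in exact arithmetic. Rounding the stored vectors without bias to $O(\log(ndr/(\gamma\zeta)))$ bits per coordinate adds negligible noise to the two error recursions in its proof. Algorithm~\ref{alg:upper} thus corresponds to a logarithmic $K$.

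Some memory restriction is necessary, since $d^2$ numbers suffice to form $C$ in one pass. It remains necessary when a pass may compute only one gradient. Indeed, the covariance of $\tilde O(r/\sigma^2)$ stored samples approximates $C$ within $\sigma/4$ and can precondition every linear system in Algorithm~\ref{alg:upper}. This gives $N=\tilde O(r/(\gamma^2P^4))$; see \cite{gss,jin} for this kind of sample reuse. Theorem~\ref{thm:main} shows that the extra factor of $P$ is unavailable with small memory.

The result has two limitations. First, \eqref{eq:upper} holds up to $P=\gamma^{-1/2}$, whereas our lower bound reaches only a small power of $1/\gamma$. We have not optimized the exponents in \eqref{eq:range}, but the decoupling step needs weak signals and does not extend to the whole range. Second, the stored order is chosen adversarially and the sampled indices are hidden. Random reshuffling and access to chosen indices or entries are not covered.

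\section{Conclusion}
We have shown that small-memory algorithms for PCA obey the trade-off $P^3N=\tilde\Theta(d/\gamma^2)$ between passes and samples over a polynomial range of $P$. Variance reduction combined with momentum is therefore optimal in this range among all algorithms with the same access to the data, and the quadratic dependence on the eigen-gap cannot be removed. It remains open to extend the bound to all $P\le\gamma^{-1/2}$ and to random reshuffling.

\appendix
\section{Supplementary Material}
\subsection{Main Results}
We use the following \emph{splitting} of a Gaussian observation twice. Suppose that $y\sim\mathcal{N}(\sqrt s\,x,1)$ and $qa^2\le s$. If $g\sim\mathcal{N}(0,I_q-\frac{a^2}{s}\mathbf{1}\mathbf{1}^T)$ is independent of $y$, then $\frac a{\sqrt s}y\mathbf{1}+g$ consists of $q$ independent $\mathcal{N}(ax,1)$ variables. Producing them does not require knowledge of $x$.

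\begin{proof}[Proof of Proposition~\ref{prop:upper}]
After scaling, $1\le\lambda_1\le1+\gamma/3$ and $\lambda_2\le1-\gamma/2$. Hence $B=\mu I-C$ satisfies $\sigma I\preceq B\preceq3I$. The covariance $C_S$ of a mini-batch satisfies $E\|(C_S-C)y\|^2\le2r\|y\|^2/|S|$. Let $y_t$ be the error $x-B^{-1}w_s$ after $t$ steps of one epoch. Then
\[
E\|y_{t+1}\|^2\le(1-\eta\sigma)E\|y_t\|^2+\frac{\eta\sigma}{32}E\|y_t-y_0\|^2\le\Big(1-\frac{15\eta\sigma}{16}\Big)E\|y_t\|^2+\frac{\eta\sigma}{16}E\|y_0\|^2.
\]
An epoch therefore multiplies the mean squared error by at most $e^{-15/8}+1/15<1/4$. It uses one pass and $O(r/\sigma^2)$ samples.

Condition on $w_0$ and put $H=(2\sigma+\gamma/2)B^{-1}$. Its leading eigenvalue $\nu$ lies in $[1+\gamma/(4\sigma),3/2]$, and its other eigenvalues lie in $[0,1]$. We have
\[
w_{s+1}=2Hw_s-w_{s-1}+\xi_s,\qquad\|\xi_s\|_{L^2}\le\tau\|w_s\|_{L^2},\qquad\tau=3\cdot2^{-e_{\max}}.
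\]
If $p_s$ is the Chebyshev polynomial of the second kind, then $w_s=p_s(H)w_0+\sum_{t<s}p_{s-1-t}(H)\xi_t$. Let $\rho=\nu+\sqrt{\nu^2-1}\ge1+\sqrt{\gamma/(2\sigma)}$. We have $\rho^s\le p_s(\nu)\le(s+1)\rho^s$, and $|p_s|\le s+1$ on $[0,1]$. For $\tau\le1/(2s_{\max}^2)$, induction gives
\[
\|w_s\|_{L^2}\le2(s+1)\rho^s,\qquad\|w_s-p_s(H)w_0\|_{L^2}\le2\tau s^3\rho^s.
\]
With probability at least $0.95$, $|u_1^Tw_0|\ge1/(20\sqrt d)$. The component of $\rho^{-s}p_s(H)w_0$ along $u_1$ then has length at least $1/(20\sqrt d)$, while its orthogonal component has length at most $(s+1)\rho^{-s}$. The stated loop lengths make both $(s+1)\rho^{-s}$ and $\tau s^3$ small multiples of $\sqrt{\zeta/d}$ at $s=s_{\max}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
The number of nonzero vectors is $n_0(D+2km^2+1)\le n$, and each has squared norm at most $2$. By \eqref{eq:range} and \eqref{eq:consequences}, $n_0\ge n/(6D)\ge\gamma^{-8/5}/(6m)$, and hence $n_0\beta\ge2m^3$. Averages of $n_0$ signs are spaced $2/n_0$ apart, and $\psi'\ge1/2$ on $[-1/2,1/2]$. The second rounding thus moves an entry by at most $2/(n_0\beta)\le m^{-3}$. This proves the bound on $\tilde U-U$.

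A coordinate with $0<j<L$ occurs in $2m$ positions. A coordinate with $j\in\{0,L\}$ occurs in $m$ positions, and the added basis vectors make up the difference. Since $\beta\psi'(0)=2m\theta$, on the used coordinates we have
\[
C=\frac{2mn_0}{n}\big(I+\theta(M+M')\big),\qquad M=M_0+\bar v\bar v^T.
\]
Here $M_0$ is the symmetric matrix whose block $((i,j),(i,j-1))$ is $U_{i,j}$ and whose other blocks on or below the diagonal are zero. The error $M'$ has the same block pattern. From $|\psi(x)/\psi'(0)-x|\le|x|^3/6$, its entries are at most $3m^{-3}$ in absolute value, so $\|M'\|\le6/m^2$.

Change the basis of block $(i,j)$ by $U_{i,j}\cdots U_{i,1}$. Then $M$ decomposes into $km-1$ adjacency matrices of the path on $\{0,\ldots,L\}$ and one more with a unit loop at $0$, which corresponds to $\bar v$. The path has largest eigenvalue $2\cos(\pi/(L+2))$. The path with a loop has eigenvalues $2\cos\varphi$ and eigenvectors $(\cos((j+\frac12)\varphi))_j$, where $\varphi=(2q+1)\pi/(2L+3)$ and $0\le q\le L$. For $q=0$ the squared norm of this vector is $(2L+3)/4$. The leading eigenvector $u^*$ of $M$ therefore has the stated form, and the eigen-gap of $M$ is
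\[
2\cos\frac{\pi}{2L+3}-2\cos\frac{\pi}{L+2}\ge\frac4{L^2}\qquad(L\ge100).
\]
Since $\|M'\|\le10^{-3}/L^2$, the Davis--Kahan theorem gives $\|u_1-u^*\|\le0.01$. Weyl's inequality gives the claimed relative error of $\lambda_1$, as well as
\[
\frac\Delta{\lambda_1}\ge\frac{3\theta/L^2}{1+3\theta}\ge\gamma,\qquad\lambda_1\ge\frac{2mn_0}n\ge\frac m{3D}\ge\frac1{3d}.
\]
In particular, $\|a_l\|^2\le6d\lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:protocol}]
The protocol stores the state of the algorithm and its two counters. Because $K\ge\ln(d/\gamma)$, there are at most $e^{2Kd}$ possibilities.

Since $\alpha^2/2=8K\beta^2$, we can split $(Z_t+G_t')/\sqrt2$ into $8K$ independent $\mathcal{N}(\beta\tilde U,I)$ vectors. Their signs provide, for every position, $8K$ independent signs with exactly the mean in \eqref{eq:data}. To simulate a sample, choose either a position or one of the fixed vectors with the appropriate probability, which does not depend on $U$. If a position is chosen, use its next unused sign.

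Each window simulates the algorithm until it has drawn $KD$ samples, requests a pass, or stops. A requested pass is carried out by the half-passes at the end of the round. If none was requested, they leave the state unchanged.

The simulation is exact unless some window runs out of signs. A given position has probability $n_0/n\le1/(3D)$, so it is chosen more than $8K$ times in a window with probability at most $e^{-8K}$. As $T\le Lm/\alpha^2$ and $\alpha\ge m\gamma L^2$, we have $DT\le d/\gamma^2$. The total failure probability is at most $DTe^{-8K}\le0.001$.

Until the algorithm stops, every round carries out a pass or consumes $hKD$ samples. Moreover,
\[
PhKD\ge P\cdot\frac{m}{32000\cdot32\pi Km^2\theta^2}\cdot\frac{Kdm}4=\Omega\Big(\frac{Pd}{\gamma^2L^4}\Big),
\]
which is at least $N$ when $c$ is small. Thus $R=2P$ rounds complete the simulation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
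\emph{Step 1: the two experiments are close.} Fix $U$, and suppose first that the $b_t$ are independent fair bits. With $\xi=\alpha(U_i^1-U_i^0)$, the law of \eqref{eq:decoupled} is the equal mixture of $\mathcal{N}(\alpha U_i\pm\xi,I)$. Its $\chi^2$-divergence from $\mathcal{N}(\alpha U_i,I)$ is $\cosh(\|\xi\|^2)-1$. Its KL divergence is therefore at most
\[
\ln\cosh(\|\xi\|^2)\le\|\xi\|^4/2=(\alpha^2Lm)^2/2.
\]
The KL divergence between $\mathcal{N}(\alpha U_i,I)$ and $\mathcal{N}(\alpha\tilde U_i,I)$ is at most $2\alpha^2Lm^{-4}$. Restricting $\mathbf{b}$ to balanced strings changes its law by at most $2e^{-T/8}$ in total variation. We sum each divergence over $t$, apply Pinsker's inequality, and use $T\alpha^2\le Lm$. The distance between the two laws of $Z$ is at most
\[
\tfrac12\alpha(Lm)^{3/2}+Lm^{-3/2}+2e^{-T/8}\le1/m.
\]
The transcript is generated from $(U,Z)$ by the same rule in both experiments, so the first claim follows.

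\emph{Step 2: averaging over chains.} This step combines a direct-sum argument in the style of \cite{bjks} with the bound on Fisher information from \cite{barnes}. We work in the original experiment and write $Z_{\cdot,i}=(Z_{t,i})_t$. Given $Z$, only the $2R$ half-passes carry information about $\tilde U$. The chain rule gives
\begin{equation}\label{eq:passinfo}
\sum_iI(\tilde U_i;\Pi\mid Z_{\cdot,i},\mathcal{R}_i)=I(\tilde U;\Pi\mid Z)\le4RKd.
\end{equation}

Let $f_t(y'\mid y,z)$ be the probability that window $t$ moves from state $y$ to state $y'$ when $Z_t=z$. At the actual old state $y$ and at $z=Z_t$, define
\[
F_{t,i}=\sum_{y'}f_t(y'\mid y,z)\,\|\nabla_{z_i}\ln f_t(y'\mid y,z)\|^2.
\]
Differentiating the density of $G_t'$ shows that $\nabla_z\ln f_t=E[G_t'\mid y',y,z]$. Jensen's inequality gives $F_{t,i}\le Lm^2$. The squared norm of the mean of any law is at most twice its KL divergence from the standard Gaussian. Hence $\sum_iF_{t,i}$ is at most twice the information that $y'$ carries about $G_t'$, and
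\begin{equation}\label{eq:fisher}
\sum_iF_{t,i}\le4Kd.
\end{equation}
By \eqref{eq:passinfo}, \eqref{eq:fisher}, Markov's inequality and $d/k\le4mL$, at least $0.99k$ indices satisfy
\[
I(\tilde U_i;\Pi\mid Z_{\cdot,i},\mathcal{R}_i)\le3200RKmL,\qquad\frac1T\sum_tE[F_{t,i}]\le3200KmL.
\]
Fix such an $i$. The variable $\tilde U_i$ takes at most $(3m^3)^{Lm^2}$ values, and $\ln m\le K$. By Step 1, Lemma~\ref{lem:continuity} and $F_{t,i}\le Lm^2$, the two bounds transfer to the decoupled experiment:
\begin{equation}\label{eq:transferred}
I^*(\tilde U_i;\Pi\mid Z_{\cdot,i},\mathcal{R}_i)\le4000RKmL,\qquad\frac1T\sum_tE^*[F_{t,i}]\le4000KmL.
\end{equation}

\emph{Step 3: removing the conditioning on $Z_{\cdot,i}$.} Fix a parity $b$ and condition on $\mathbf{b}$. Let $T_b\ge T/4$ be the number of windows with $b_t=b$, and let $Z_{t,i}^b$ be the coordinates of $Z_{t,i}$ with parity $b$. On these coordinates put
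\[
X=U_i^b,\qquad Y=\frac1{\sqrt{T_b}}\sum_{t:\,b_t=b}Z_{t,i}^b=2\alpha\sqrt{T_b}\,X+\bar G,
\]
where $\bar G$ is standard Gaussian. Let $\mathcal{H}$ consist of $\mathcal{R}_i$, the residuals $Z_{t,i}^b-Y/\sqrt{T_b}$ for $b_t=b$, and all coordinates of $Z_{\cdot,i}$ that do not enter $Y$. Then $\mathcal{H}$ is independent of $(X,Y)$, and $\bar G$ is independent of $(U,\mathcal{H})$. The pairs $(Y,\mathcal{H})$ and $(Z_{\cdot,i},\mathcal{R}_i)$ determine each other.

By Lemma~\ref{lem:orthogonal}, the law of $X$ satisfies $\mathrm{LSI}(6/m)$. We apply Lemma~\ref{lem:twoblock} conditionally on $\mathcal{H}$, with $\tau=1/(4\alpha^2T_b)$. Its constant is at most $1+48\alpha^2T/m\le2R$. After averaging over $\mathbf{b}$,
\begin{equation}\label{eq:split}
I^*(X;\Pi\mid\mathcal{R}_i,\mathbf{b})\le I^*(X;\Pi\mid\mathcal{H},\mathbf{b})\le2R\big[I^*(X;\Pi\mid Y,\mathcal{H},\mathbf{b})+I^*(Y;\Pi\mid X,\mathcal{H},\mathbf{b})\big].
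\end{equation}
Given $(\tilde U_i,Z_{\cdot,i},\mathcal{R}_i)$, the transcript is independent of $(U_i,\mathbf{b})$. The first term in the bracket is therefore at most
\[
I^*(U_i,\mathbf{b};\Pi\mid Z_{\cdot,i},\mathcal{R}_i)=I^*(\tilde U_i;\Pi\mid Z_{\cdot,i},\mathcal{R}_i).
\]

The second term is at most $I^*(\bar G;\Pi\mid U,\mathcal{H},\mathbf{b})$, by the independence of $\bar G$. Applying the Gaussian logarithmic Sobolev inequality to the probability of each transcript bounds this by
\[
\tfrac12E^*\big\|\nabla_{\bar G}\ln\Pr(\Pi\mid U,Z)\big\|^2.
\]
The gradient equals $T_b^{-1/2}\sum_{t:\,b_t=b}\nabla_{z_i^b}\ln f_t$. Given $(U,Z,\mathbf{b})$, the summands are martingale differences along the transcript. The second term is thus at most $\frac2T\sum_tE^*[F_{t,i}]$.

Substituting \eqref{eq:transferred} into \eqref{eq:split} yields
\[
I^*(X;\Pi\mid\mathcal{R}_i,\mathbf{b})\le16000R^2KmL\le\frac{16000\,m^2}{c_0L^4}.
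\]
This is at most $\epsilon^2m^2/12$ when $c_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The variable $\F_0=(\mathcal{R}_i,\mathbf{b})$ is independent of the chosen chain. Hence $v_1$ is uniform given $(\F_0,V_2)$, and $\delta_1(\F_0)=0$.

Condition on $\F_0$. Give player $b$ the matrices of parity $b$ in all chains $i'\ge i$. The two inputs are independent, because every coordinate of $\mathcal{R}_i$ concerns a single matrix and has its own noise. Each half-pass can be carried out by one player. By \eqref{eq:decoupled}, window $t$ can be carried out by player $b_t$ using private noise. The probability of any transcript prefix is thus a product of a function of one input and a function of the other.

Consequently, if $\F$ consists of $\F_0$ and any prefix of $\Pi$, then $V_0$ and $V_1$ are independent given $\F$. Also $I^*(V_b;\F)\le\epsilon^2m^2/12$ by \eqref{eq:information}. Lemmas~\ref{lem:step} and~\ref{lem:noisy} apply to every such $\F$, and Lemma~\ref{lem:step} gives \eqref{eq:static}.

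Since $4\alpha^2h\le m/4000$, the observations \eqref{eq:decoupled} of a whole round can be obtained by splitting one fresh observation $Y$ of the form in Lemma~\ref{lem:noisy}. The states produced by these windows then depend only on $\F_s$, $Y$ and independent randomness. If $\F'$ consists of $\F_s$ and these states, Lemma~\ref{lem:noisy} gives
\[
\delta_{j+2\ell-1}(\F')\le\delta_j(\F_s)+4\ell^2\epsilon+2^{2-\ell}.
\]

Finally, consider a half-pass by the holder of $V_{j'+1}$. Given $V_{j'+1}$ and the earlier information, the new state is independent of $V_{j'}$, so it leaves $\delta_{j'}$ unchanged. One application of Lemma~\ref{lem:step} before a half-pass suffices to arrange this parity. The two half-passes therefore cost at most two indices and an error of $2\epsilon$. Using Lemma~\ref{lem:step} for any unused index proves \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
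We use the random dataset of Lemma~\ref{lem:instance}. By conditioning on the random string, we may assume that the algorithm is deterministic. Replace it by the protocol of Lemma~\ref{lem:protocol}, which changes $E[(w^Tu_1)^2]$ by at most $0.001$. Let $\hat w_{i,j}$ be block $(i,j)$ of the output scaled to unit length, or $e_1$ if that block is zero.

Let chain $i$ satisfy \eqref{eq:information}. For $J\le j\le L$, Lemma~\ref{lem:round} gives
\[
\delta_j(\F_R)\le(6R\ell^2+L)\epsilon+R\,2^{2-\ell}\le L^2\epsilon+0.01=0.02.
\]
The vector $\hat w_{i,j}$ is determined by $\F_R$. Its inner product with an independent uniform unit vector has second moment $1/m$. Returning to the original experiment by Lemma~\ref{lem:information}, we obtain
\[
E[(\hat w_{i,j}^Tv_{i,j})^2]\le(m^{-1/2}+0.02)^2+1/m\le0.002.
\]
For the other chains, which are at most $0.01k$ in number, this expectation is at most $1$. By the Cauchy--Schwarz inequality,
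\[
|w^Tu^*|\le\Big(\sum_{j<J}\omega_j^2\Big)^{1/2}+\Big(\frac1k\sum_i\sum_{j\ge J}\omega_j^2(\hat w_{i,j}^Tv_{i,j})^2\Big)^{1/2}.
\]
Since $\sum_{j<J}\omega_j^2\le2J/L=0.02$, it follows that
\[
\|w^Tu_1\|_{L^2}\le\sqrt{0.02}+\sqrt{0.012}+0.01<0.3.
\]
The algorithm therefore has $E[(w^Tu_1)^2]\le0.091<1/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
(a) We have $n=d/(\gamma^2Q^4)\ge d\gamma^{-8/5}$. Take $P=\lceil Q/\ln(2Q)\rceil$, so that \eqref{eq:range} holds when $c'$ is small. If some run makes more than $P$ passes, it uses at least $nP$ accesses. Otherwise, success implies $E[(w^Tu_1)^2]\ge1/4$, and Theorem~\ref{thm:main} shows that some run draws at least
\[
\frac{c\,nQ^4}{P^3\ln^4(2P)}=\Omega\Big(\frac{nQ}{\ln(2Q)}\Big)
\]
samples. It remains to note that $nQ=n^{3/4}d^{1/4}/\sqrt\gamma$.

(b) Take $K=\lceil d^{1-\kappa}\rceil$, $\gamma=d^{-5/\kappa}$ and $n=\lceil d^{1-2\kappa/5}\gamma^{-2}\rceil$, so that $Q=\Theta(d^{\kappa/10})$. For large $d$, part (a) gives $\Omega(nd^{\kappa/10}/\ln d)$ accesses on the datasets of Lemma~\ref{lem:instance}. These have $\|a_l\|^2\le2$ and $\Delta\ge\gamma/(3d)$, so $\Delta^{-2+\kappa}\le9d^{-3}\gamma^{-2}\le n$. All parameters are polynomial in $d$, and the claim follows.
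\end{proof}

\subsection{Technical Lemmas}
A law satisfies $\mathrm{LSI}(\varsigma)$ if $\mathrm{Ent}(f^2)\le2\varsigma E\|\nabla f\|^2$ for all smooth $f$, where $\mathrm{Ent}(g)=E[g\ln g]-E[g]\ln E[g]$. For an $m\times m$ matrix $H$, let $\mu_H$ be the law on $SO(m)$ whose Haar density is proportional to $\exp\langle H,X\rangle$.

\begin{lemma}\label{lem:orthogonal}
Let $m\ge15$, and let $\mu$ be a finite product of laws $\mu_H$, each with $\|H\|\le m/20$. Then $\mu$ satisfies $\mathrm{LSI}(6/m)$, and every law $\nu$ satisfies
\begin{equation}\label{eq:transport}
W_2^2(\nu,\mu)\le\frac{12}m\KL(\nu\,\|\,\mu)
\end{equation}
in the Frobenius distance. Moreover, if $X\sim\mu_H$ with $\|H\|\le m/20$ is independent of a random unit vector $x$, then
\begin{equation}\label{eq:contraction}
W_2(\mathrm{Law}(Xx),\upsilon)\le\tfrac12W_2(\mathrm{Law}(x),\upsilon).
\end{equation}
\end{lemma}
\begin{proof}
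We use two standard results. If a law with density proportional to $e^{-\phi}$ on a compact connected manifold has $\mathrm{Ric}+\nabla^2\phi\ge\varrho>0$, then it satisfies $\mathrm{LSI}(1/\varrho)$ by the Bakry--\'Emery criterion \cite{bgl}. It then satisfies $W_2^2\le(2/\varrho)\KL$ by the Otto--Villani theorem \cite{otto}.

The Ricci curvature of $SO(m)$ in the Frobenius metric is $(m-2)/4$ \cite[Appendix F]{agz}. The second derivative of $\langle H,Xe^{tA}\rangle$, for skew-symmetric $A$, is at most $\|H\|\|A\|_F^2$ in absolute value. We may thus take $\varrho=m/6$, also for products. The geodesic distance dominates the Frobenius distance, and the Euclidean gradient dominates the Riemannian one. This proves the first two claims.

For unit vectors $x$ and $x'$, choose a plane rotation $O$ with $Ox=x'$. Then $\|O-I\|_F=\sqrt2\|x-x'\|$, and $XO$ has law $\mu_{HO}$. The logarithm of $d\mu_{HO}/d\mu_H$ has gradient of norm at most $\|HO-H\|_F$. The transport and logarithmic Sobolev inequalities give
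\[
W_2(\mathrm{Law}(Xx'),\mathrm{Law}(Xx))\le W_2(\mu_{HO},\mu_H)\le\frac6m\|HO-H\|_F\le\tfrac12\|x-x'\|.
\]
Now couple $x$ optimally with a uniform $x'$. Since $Xx'$ is uniform, \eqref{eq:contraction} follows.
\end{proof}

The next lemma uses Gross's argument \cite{gross} along the heat flow, which is also used in \cite{chen}, and the duality between norm and entropy inequalities \cite{carlen}.

\begin{lemma}\label{lem:twoblock}
Let $X$ have a compactly supported law that satisfies $\mathrm{LSI}(\varsigma)$, and let $Y=X+\sqrt\tau G$ for an independent standard Gaussian $G$. Every finite-valued $\Pi$ that is jointly distributed with $(X,Y)$ satisfies
\[
I(X;\Pi)\le(1+2\varsigma/\tau)\big[I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big].
\]
\end{lemma}
\begin{proof}
Let $E_s$ denote integration against the law of $X+\sqrt sG$. This law satisfies $\mathrm{LSI}(\varsigma+s)$, because these constants add under convolution \cite{chafai}. Take a smooth positive function $g$ that is constant outside a compact set. For $0\le s\le\tau$, put
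\[
g_s(x)=E[g(x+\sqrt{\tau-s}\,G)],\qquad q=q(s)=1+\frac{\varsigma+\tau}{\varsigma+s}.
\]
The heat equation gives
\[
\frac d{ds}\Big(\frac1q\ln E_s[g_s^q]\Big)=\frac1{E_s[g_s^q]}\Big(\frac{q'}{q^2}\mathrm{Ent}_s(g_s^q)+\frac{q-1}2E_s\big[g_s^{q-2}\|\nabla g_s\|^2\big]\Big).
\]
Since $q'=-(q-1)/(\varsigma+s)$, the logarithmic Sobolev inequality for $g_s^{q/2}$ shows that this derivative is non-negative. Therefore $\|E[g(Y)\mid X]\|_{L^{q(0)}}\le\|g(Y)\|_{L^2}$, where $q(0)=2+\tau/\varsigma$.

Let $a=1-1/q(0)$. For smooth compactly supported $\phi$ and $\chi$, H\"older's inequality now gives
\[
E\big[e^{a\phi(X)+\chi(Y)/2}\big]\le\big(Ee^{\phi(X)}\big)^a\big(Ee^{\chi(Y)}\big)^{1/2}.
\]
Apply the variational formula for the KL divergence to the law of $(X,Y)$ given $\Pi$, take the supremum over $\phi$ and $\chi$, and average over $\Pi$. We obtain $aI(X;\Pi)+\frac12I(Y;\Pi)\le I(X,Y;\Pi)$. By the chain rule, this is
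\[
(2a-1)I(X;\Pi)\le I(X;\Pi\mid Y)+I(Y;\Pi\mid X),
\]
and $1/(2a-1)=1+2\varsigma/\tau$.
\end{proof}

\begin{lemma}\label{lem:continuity}
Let $X$ take at most $q$ values. If two laws of $(X,Y,\Pi)$ are within total variation distance $p$, then their values of $I(X;\Pi\mid Y)$ differ by at most $2p\ln q+2\ln2$.
\end{lemma}
\begin{proof}
Each law is a mixture of one common law, with weight $1-p$, and a remainder. Let $H_0$ be a conditional entropy of $X$ under the common law. Conditioning on the mixture indicator shows that the same conditional entropy under either mixture lies between $(1-p)H_0$ and $(1-p)H_0+p\ln q+\ln2$. Apply this to $H(X\mid Y)$ and $H(X\mid Y,\Pi)$.
\end{proof}

The last two lemmas concern a single chain of independent Haar matrices $U_1,\ldots,U_L$, with $v_j$ and $V_j$ as in Section~\ref{sec:analysis}. We assume that $\F$ is a random variable such that
\begin{equation}\label{eq:assumption}
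V_0\textrm{ and }V_1\textrm{ are independent given }\F,\qquad I(V_b;\F)\le\epsilon^2m^2/12\quad(b=0,1).
\end{equation}
A random unit vector has \emph{level $j$} if it is a function of $\F$, of $U_1,\ldots,U_j$, and of auxiliary randomness independent of $(\F,U)$.

All conditional optimal couplings are realized with fresh auxiliary randomness. In this sense, $\W(x\mid\mathcal{G})$ is the least value of $\|x-z\|_{L^2}$ over uniform unit vectors $z$ independent of $\mathcal{G}$. It is $1$-Lipschitz in $x$ for the $L^2$ norm and does not decrease when $\mathcal{G}$ is enlarged. It is unchanged if the added information is independent of $x$ given $\mathcal{G}$.

\begin{lemma}\label{lem:step}
Under \eqref{eq:assumption}, every $x$ of level $j<L$ satisfies
\[
\W(U_{j+1}x\mid\F,V_{j+2})\le\W(x\mid\F,V_{j+1})+\epsilon.
\]
\end{lemma}
\begin{proof}
Let $V^-$ consist of the matrices in $V_{j+1}$ with index at most $j$. By conditional independence, the law of $x$ given $(\F,V_{j+1})$ depends only on $(\F,V^-)$. Coupling this law optimally with $\upsilon$ gives a uniform vector $z$ of level $j$ such that
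\begin{equation}\label{eq:z}
z\textrm{ is independent of }(\F,V_{j+1}),\qquad\|x-z\|_{L^2}=\W(x\mid\F,V_{j+1}).
\end{equation}

Next, $I(U_{j+1};\F,V^-)=I(U_{j+1};\F\mid V^-)\le I(V_{j+1};\F)$. Apply \eqref{eq:transport} with $H=0$, conditionally on $(\F,V^-)$. We obtain a Haar matrix $U'$ that is independent of $(\F,V^-)$ and satisfies
\[
E\|U_{j+1}-U'\|_F^2\le\epsilon^2m.
\]
It is a function of $(\F,V_{j+1})$ and fresh randomness. Hence $z$ is independent of $U_{j+1}-U'$, and $\|(U_{j+1}-U')z\|_{L^2}\le\epsilon$.

By \eqref{eq:assumption}, further conditioning on $V_{j+2}$ and on the randomness used for $z$ does not change the law of $U'$. Thus $U'z$ is uniform and independent of $(\F,V_{j+2})$. The claim follows from $\|U_{j+1}x-U'z\|_{L^2}\le\|x-z\|_{L^2}+\epsilon$.
\end{proof}

\begin{lemma}\label{lem:noisy}
Assume \eqref{eq:assumption}. Let $s=m/4000$ and $Y_q=\sqrt s\,U_q+G_q$ for $1\le q\le L$, where the $G_q$ are standard Gaussian matrices independent of each other and of $(\F,U)$. If $j'=j+2\ell-1\le L$, then
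\[
\W(v_{j'}\mid\F,Y,V_{j'+1})\le\W(v_j\mid\F,V_{j+1})+4\ell^2\epsilon+2^{2-\ell}.
\]
\end{lemma}
\begin{proof}
Write $V=V_{j+1}$ and $\mathcal{I}=\{j+1,j+3,\ldots,j'\}$. The collection $V_{j'+1}$ belongs to the other player. Take $V^-$ and $z$ as in \eqref{eq:z} with $x=v_j$, and define $x_j=z$ and $x_q=U_qx_{q-1}$. Rotations preserve distances, so
\begin{equation}\label{eq:first}
\|v_{j'}-x_{j'}\|_{L^2}=\W(v_j\mid\F,V_{j+1}).
\end{equation}
Since $\W(x_j\mid\F,V)=0$, repeated use of Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:generic}
\W(x_{q-1}\mid\F,V)\le(2\ell-2)\epsilon\qquad(q\in\mathcal{I}).
\end{equation}

We next replace the matrices indexed by $\mathcal{I}$ with conditionally independent ones. Given $Y_q$ alone, $U_q$ has law $\mu_{H_q}$ with $H_q=\sqrt s\,Y_q$. If $\|G_q\|\le3\sqrt m$, then $\|H_q\|\le s+3\sqrt{sm}\le m/20$. Let $\mathcal{E}$ be the event that $\|H_q\|\le m/20$ for all $q\in\mathcal{I}$. The standard tail bound for the norm of a Gaussian matrix gives $\Pr(\mathcal{E}^c)\le\ell e^{-m/2}\le4^{-\ell}$.

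Let $Y_V$ be the observations of the matrices in $V$, and set $\mathcal{G}=(\F,V^-,Y_V)$. Then
\[
E\,\KL\Big(\mathrm{Law}(U_{\mathcal{I}}\mid\mathcal{G})\,\Big\|\,\bigotimes_{q\in\mathcal{I}}\mu_{H_q}\Big)=I(U_{\mathcal{I}};\F\mid V^-,Y_V)\le I(V;\F\mid Y_V)\le I(V;\F).
\]
The last inequality holds because $Y_V$ is independent of $\F$ given $V$. On $\mathcal{E}$, use \eqref{eq:transport} to couple $U_{\mathcal{I}}$ with matrices $U'_{\mathcal{I}}$ whose law given $\mathcal{G}$ is $\bigotimes_q\mu_{H_q}$. Set $U_q'=U_q$ outside $\mathcal{E}$, and also for $q\notin\mathcal{I}$. Then
\[
E\|U_q-U_q'\|_F^2\le\epsilon^2m.
\]

For $q\in\mathcal{I}$, the matrix $U_q-U_q'$ has norm at most $2$. It is a function of $(\F,V)$ and of randomness independent of $(\F,U,z)$. By \eqref{eq:generic}, $x_{q-1}$ is within $(2\ell-2)\epsilon$ in $L^2$ of a uniform vector independent of this matrix. Therefore
\[
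\|(U_q-U_q')x_{q-1}\|_{L^2}\le\epsilon+2(2\ell-2)\epsilon\le4\ell\epsilon.
\]
Let $x'=U'_{j'}\cdots U'_{j+1}z$. The identity $x_{j'}-x'=\sum_{q\in\mathcal{I}}U'_{j'}\cdots U'_{q+1}(U_q-U'_q)x_{q-1}$ gives
\begin{equation}\label{eq:second}
\|x_{j'}-x'\|_{L^2}\le4\ell^2\epsilon.
\end{equation}

Finally, condition on $\mathcal{G}'=(\mathcal{G},Y,V_{j'+1},z)$. The added variables are functions of $\mathcal{G}$, the other player's matrices and independent randomness. By \eqref{eq:assumption}, they do not change the law of $U'_{\mathcal{I}}$. The conditional law of $z$ is a point mass, at distance at most $2$ from $\upsilon$. On $\mathcal{E}$, each of the $\ell$ independent factors $U'_q$ with $q\in\mathcal{I}$ halves this distance by \eqref{eq:contraction}. The other factors are fixed rotations and preserve it. Hence
\begin{equation}\label{eq:third}
\W(x'\mid\mathcal{G}')\le2^{1-\ell}+2\Pr(\mathcal{E}^c)^{1/2}\le2^{2-\ell}.
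\end{equation}
Since $\mathcal{G}'$ contains $(\F,Y,V_{j'+1})$, adding \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} proves the lemma.
\end{proof}

\end{document}
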